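# Fully Robust Ranking and Selection with Normal Priors Is a Portfolio Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In fully robust ranking and selection, an adversary chooses the unknown values of the alternatives together with all of the simulation noise, and the decision-maker maximizes the worst-case value of the implemented alternative. We study this problem for normal priors and normal noise of known variance, with a single ellipsoid constraining the whole scenario. For every budget and every nonsingular prior covariance, the optimal adaptive value equals that of a mean–risk portfolio problem. This problem also determines the least probability of missing a target set below the best prior mean, up to a shift in the normal quantile that depends only on the prior correlation matrix. For independent priors and divisible measurements, an explicit elimination policy withstands at least 3/4 of the largest squared radius that any policy can withstand. The fraction tends to one, uniformly over instances, as the benefit of simulation grows. Finally, under a common noise variance $\tau^2$, a large budget $N$ leaves an excess variance of about $\tau^2H^2/N$ on a portfolio with large Shannon entropy $H$.

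## 1 INTRODUCTION

A firm is about to sign one of several supply contracts and has time for a limited number of simulation runs. Its main concern is that the contract it signs should not turn out badly. This can happen because the contracts are worse than believed, because the simulations are misleading, or through a mixture of the two. The firm would like to know what value it can guarantee before the study begins, and how to spend the runs in order to secure it.

Bayesian ranking and selection (R&S) usually maximizes an expected value (Frazier et al. 2008). Ryzhov et al. (2012) made the implementation decision robust by evaluating it over a confidence ellipsoid. They also considered robustness to the measurements, with a separate uncertainty set for each observation, and gave an example in which the optimal policy never explores. For that reason they remained risk-neutral toward simulation outcomes, as did Defourny et al. (2015). Their guarantee is therefore a random quantity, known only after the study. Robust optimization with information discovery (Vayanos et al. 2020) gives advance guarantees for selection problems, but there a measurement reveals a value exactly.

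A second line of work studies exponentially small error probabilities under a fixed budget. For identifying the best alternative, Glynn and Juneja (2004) find the best static rate. Komiyama et al. (2022) characterize the minimax adaptive rate through an optimization over decision rules that is impractical to solve, and Goldberger (2026) shows that with three or more alternatives no policy matches the static oracle on every instance. Our criterion, the value of the selected alternative, is closest to that of Grossman and Moshkovitz (2016) and Gong and Sellke (2023). The latter prove that, with infinitely many i.i.d. Bernoulli arms, the optimal probability of missing a target is $\exp(-(C+o(1))N/\log^2N)$ for an explicit $C$. That result does not cover finitely many alternatives or unequal priors. The constant-factor policies of Guha and Munagala (2008) and Guha (2026) do, but they approximate an expected reward, which does not control a small failure probability.

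In this paper, we place one ellipsoid around the values and the noise together, in the normal model with known variances. We show that simulation then acts as diversification: the fully robust problem is exactly a portfolio problem, although only one alternative is implemented (Theorem 1). Its solution bounds the optimal failure probability of stochastic R&S from both sides (Theorem 2). For arbitrary independent priors and divisible measurements, we give an explicit policy that attains at least 3/4 of the optimal squared radius at every budget, and a fraction tending to one when simulation matters most (Theorem 3). Corollary 1 bounds the additional loss from using whole replications. Lastly, for correlated priors with common noise variance, we show that the cost of a large but finite budget is governed by the entropy of the portfolio (Theorem 4).

## 2 FULLY ROBUST RANKING AND SELECTION

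There are $M\ge2$ alternatives with values $\mu\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is positive definite. At times $n=0,\dots,N-1$, a policy $\pi$ chooses an alternative $x^n$ and observes
$$W^{n+1}=\mu_{x^n}+\tau_{x^n}\xi^{n+1}.$$
The constants $\tau_x>0$ are known, and the $\xi^n$ are standard normal, independent of each other and of $\mu$. The policy then implements an alternative $X$. Every decision may depend on all earlier observations.

Define the *energy* of a scenario $(\mu,\xi)$ by
$$\mathcal E=(\mu-\theta)^\top\Sigma^{-1}(\mu-\theta)+\sum_n(\xi^n)^2 .$$
The fully robust problem with radius $\alpha\ge0$ is
$$V(\theta,\alpha)=\sup_\pi\ \inf_{\mathcal E\le\alpha^2}\ \mu_X, \tag{1}$$
where the supremum is over deterministic policies. Separate uncertainty sets give the adversary a new allowance at every measurement. In (1), energy spent on misleading the study is no longer available for spoiling the implemented alternative.

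The posterior covariance depends only on the vector $k$ of measurement counts. We write it as $\Sigma^k$, put $\sigma^k_x=(\Sigma^k_{xx})^{1/2}$ and $|k|=\sum_xk_x$, and let $k+x$ be the counts after one more measurement of $x$. If $x^n=x$, the Bayesian update from $\theta^0=\theta$ is
$$\theta^{n+1}=\theta^n+b^k_xz^{n+1},\qquad \Sigma^{k+x}=\Sigma^k-b^k_x(b^k_x)^\top,\qquad b^k_x=\frac{\Sigma^k_{\cdot x}}{\sqrt{\Sigma^k_{xx}+\tau_x^2}},$$
where $z^{n+1}=(W^{n+1}-\theta^n_x)/(\Sigma^k_{xx}+\tau_x^2)^{1/2}$ is the innovation. At time $N$, let $\zeta=(\Sigma^k)^{-1/2}(\mu-\theta^N)$. Completing the square at each step gives
$$\mathcal E=\sum_n(z^n)^2+\|\zeta\|^2, \tag{2}$$
an identity familiar from set-membership filtering (Bertsekas and Rhodes 1971). For a fixed policy, scenarios correspond one-to-one to vectors $(z,\zeta)\in\mathbb R^{N+M}$. Under the Bayesian model this vector is standard normal.

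Let $\Delta$ be the probability simplex in $\mathbb R^M$. We define functions on $\Delta$ by backward recursion:
$$s_k(w)=\begin{cases}\sum_xw_x\sigma^k_x,&|k|=N,\\ \operatorname{conv}\left(\min_xs_{k,x}\right)(w),&|k|<N,\end{cases}\qquad s_{k,x}(w)=\sqrt{(w^\top b^k_x)^2+s_{k+x}(w)^2}. \tag{3}$$
Here $\operatorname{conv}f$ is the largest convex minorant of $f$. When $f$ is continuous on $\Delta$, so is $\operatorname{conv}f$, and its value at $w$ is attained as an average of $f$ over finitely many points with mean $w$ (Rockafellar 1970, Theorem 10.2 and Section 17). By induction, each $s_k$ is convex and continuous, and $s_k(w)^2\ge w^\top\Sigma^kw>0$. We write $s=s_0$. This function depends on neither $\theta$ nor $\alpha$.

**Theorem 1** For every $N\ge0$, $\theta\in\mathbb R^M$ and $\alpha\ge0$,
$$V(\theta,\alpha)=\max_{w\in\Delta}\left\{w^\top\theta-\alpha s(w)\right\}. \tag{4}$$

*Proof:* Let $U_k(\theta,r)=\max_w\{w^\top\theta-rs_k(w)\}$ for $r\ge0$. The expression $w^\top(\theta+b^k_xz)-r's_{k+x}(w)$ is concave in $w$ for $r'\geq0$ and affine in $(z,r')$. The minimax theorem gives
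$$\min_{z^2+r'^2\le r^2,\ r'\ge0}U_{k+x}(\theta+b^k_xz,r')=\max_w\left\{w^\top\theta-rs_{k,x}(w)\right\}.$$
Maximize over $x$. Replacing $\min_xs_{k,x}$ by its convex minorant does not change the resulting maximum, so
$$U_k(\theta,r)=\max_x\ \min_{z^2+r'^2\le r^2,\ r'\ge0}U_{k+x}(\theta+b^k_xz,r'). \tag{5}$$
Since $U_{k+x}$ is nonincreasing in $r'$, the minimum is attained with $z^2+r'^2=r^2$. When $|k|=N$, we have $U_k(\theta,r)=\max_x(\theta_x-r\sigma^k_x)$.

Put $r^n=(\alpha^2-\sum_{i\le n}(z^i)^2)^{1/2}$. If the policy always chooses a maximizer in (5), then $U_k(\theta^n,r^n)$ is nondecreasing in every scenario with $\mathcal E\le\alpha^2$. By (2), $\|\zeta\|\le r^N$, so implementing a maximizer of $\theta^N_x-r^N\sigma^k_x$ yields $\mu_X\ge U_0(\theta,\alpha)$.

Conversely, suppose that the adversary answers each decision with a minimizer in (5). Then $U_k(\theta^n,r^n)$ is nonincreasing for every sequence of decisions. A suitable $\zeta$ of norm $r^N$ gives $\mu_X=\theta^N_X-r^N\sigma^k_X\le U_0(\theta,\alpha)$, with total energy exactly $\alpha^2$. □

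The convexification in (3) is akin to the one in repeated games with incomplete information (Aumann and Maschler 1995). For $N=0$, formula (4) is the rule $\max_x(\theta_x-\alpha\sigma_x)$ of Ryzhov et al. (2012). At the other extreme, $s(w)=\sqrt{w^\top\Sigma w}$ gives the robust portfolio problem of Ben-Tal and Nemirovski (1999). In the no-exploration example of Ryzhov et al., only one alternative is uncertain, so there is nothing to diversify.

We next relate (1) to the stochastic problem. Fix a target $v<\max_x\theta_x$, and define the *margin* of a policy as
$$I^\pi=\inf\{\mathcal E:\mu_X\le v\}.$$
This is the squared radius that the policy withstands. The proof of Theorem 1 shows that
$$\sup_\pi I^\pi=\rho^2,\qquad\text{where}\quad\rho=\max_{w\in\Delta}\frac{w^\top\theta-v}{s(w)},\quad V(\theta,\rho)=v. \tag{6}$$
Deterministic games are classical limits of risk-sensitive control problems (Whittle 1990). Here the comparison holds without taking a limit. Let $\Phi$ be the standard normal cdf.

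**Theorem 2** Define $c$ by $\Phi(-c)=\mathbb P(\mu_x\le\theta_x\text{ for all }x)$. For every $N$ and every $v<\max_x\theta_x$,
$$\Phi(-\rho-c)\ \le\ \inf_\pi\mathbb P^\pi(\mu_X\le v)\ \le\ \Phi(-\rho),$$
where the infimum includes randomized policies. If $\Sigma$ is diagonal, then $c\le\sqrt{2M\log2}$.

We will use a standard fact, which follows from the exponential martingale. If finitely many centered, conditionally normal increments have conditional covariances with a nonrandom sum, then their total is normal with that covariance.

*Proof:* Let $\rho_k(\theta)=\max_w(w^\top\theta-v)/s_k(w)$, which may have either sign. We show by backward induction that failure probability at most $\Phi(-\rho_k(\theta))$ is achievable from the state $(k,\theta)$.

A ratio of sums with positive denominators is at most the largest of the individual ratios. For $|k|=N$, this gives an $x$ with $(\theta_x-v)/\sigma^k_x\ge\rho_k(\theta)$, and we implement it. For $|k|<N$, it gives $x$ and $w$ with $(w^\top\theta-v)/s_{k,x}(w)\ge\rho_k(\theta)$. Measuring this $x$ leads to failure probability at most
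$$\mathbb E\,\Phi\left(-\frac{w^\top\theta-v+w^\top b^k_xZ}{s_{k+x}(w)}\right)=\Phi\left(-\frac{w^\top\theta-v}{s_{k,x}(w)}\right)\le\Phi(-\rho_k(\theta)),$$
where $Z$ is standard normal. This proves the upper bound.

For the lower bound, fix a policy and condition on its random seed. Start the adversary of Theorem 1 at $(\theta,\rho)$ and feed it only the policy's decisions. It produces predictable moves $\bar z^n$ and $\bar\zeta$ whose squares sum to $\rho^2$, and a vector of values $\bar\mu$ with $\bar\mu_X\le v$. Put
$$\Lambda=\sum_n\bar z^nz^n+\bar\zeta^\top\zeta,\qquad d\mathbb Q=e^{\Lambda-\rho^2/2}\,d\mathbb P.$$
Under $\mathbb Q$, the variables $z^n-\bar z^n$ and $\zeta-\bar\zeta$ are conditionally standard normal. The vector $\mu-\bar\mu$ is the sum of the increments $b^k_x(z^{n+1}-\bar z^{n+1})$ and the final term $(\Sigma^k)^{1/2}(\zeta-\bar\zeta)$. Their conditional covariances add up to $\Sigma$. Hence $\mu-\bar\mu\sim\mathcal N(0,\Sigma)$ under $\mathbb Q$, and
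$$\mathbb Q(\mu_X\le v)\ge\mathbb Q(\mu_x\le\bar\mu_x\text{ for all }x)=\Phi(-c).$$

Likewise, $\Lambda$ is $\mathcal N(0,\rho^2)$ under $\mathbb P$ and $\mathcal N(\rho^2,\rho^2)$ under $\mathbb Q$. By the Neyman–Pearson lemma, an event of $\mathbb Q$-probability at least $\Phi(-c)$ has $\mathbb P$-probability at least $\mathbb P(\Lambda\ge\rho^2+c\rho)=\Phi(-\rho-c)$. (The same step underlies adaptive composition in Gaussian differential privacy; see Smith and Thakurta 2022.)

Finally, a diagonal $\Sigma$ gives $2^{-M}=\Phi(-c)\le e^{-c^2/2}$. □

Thus $V(\theta,\alpha)$ can be guaranteed with probability $\Phi(\alpha)$ for any $\alpha>0$, and no chi-squared radius is needed. The constant $c$ depends only on the prior correlation matrix. When $\rho/(1+c)\to\infty$, the optimal failure probability is $\exp(-(1+o(1))\rho^2/2)$.

The shift $c$ cannot be reduced. If all $\theta_x$ are equal, $v$ approaches their common value and $N\to\infty$, then $\rho\to0$ and the optimal failure probability tends to $\Phi(-c)$.

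## 3 ALLOCATING THE BUDGET BY POOLED ELIMINATION

Recursion (3) is expensive when $M$ is large, so we now construct an explicit policy. Throughout this section $\Sigma$ is diagonal. Replacing $\mu_x$ by $(\mu_x-v)/\tau_x$, we may assume that $v=0$ and $\tau_x=1$. Let $p_x$ be the resulting prior precision of $x$, which equals $\tau_x^2/\Sigma_{xx}$ in the original units, and let $p_{\min}=\min_xp_x$.

We first allow *divisible* measurements. A measurement of size $t>0$ costs $t$ and returns $\mu_x+\xi/\sqrt t$. A policy takes finitely many measurements, of total size at most $N$. Raising a precision from $p$ to $p'$ moves the posterior mean by $z\sqrt{1/p-1/p'}$, and (2) still holds. Let $I_N$ be the supremum of $I^\pi$ over these policies. Then $I_N\ge\rho^2$ for integer $N$, and $I_0=\max_xp_x(\theta_x^+)^2$.

Our policy has two parameters, a nonzero vector $y\ge0$ of *stakes* and a final level $P>0$. Define
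$$e_x=\max\{p_x,\min(y_x,P)\},\qquad F(p)=\sum_{x:\,e_x\le p}y_x.$$
*Pooled elimination* proceeds as follows.

1. Discard the alternatives with $y_x=0$. Measure each remaining $x$ until its precision is $e_x$.
2. Raise a level $p$ through $[p_{\min},P)$. Alternative $x$ joins a pool when $p=e_x$. Only the $\lceil F(p)/p\rceil$ members with the highest posterior means are retained. They are measured so that their precisions follow the level up to $P$.
3. The finalists are the surviving members and the undiscarded alternatives with $e_x\ge P$. Implement the finalist with the largest ratio of posterior mean to posterior standard deviation.

The pool changes only at the finitely many *breakpoints* where an alternative joins or $\lceil F(p)/p\rceil$ changes. One measurement per member suffices between breakpoints. With equal stakes and diffuse priors, the policy is essentially the successive rejects method of Audibert et al. (2010).

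For the analysis, put
$$d_x=\frac1{p_x}-\frac1{e_x},\qquad L_x=\log^+\frac P{e_x},\qquad\gamma_x=\min\left\{1,\sqrt{P/p_x}\right\},\qquad D=(P-p_{\min})^+,$$
$$B=\sum_x(e_x-p_x+y_xL_x),\qquad S=\sum_x(y_x^2d_x+y_xL_x)+\frac1P\Big(\sum_x\gamma_xy_x\Big)^2 .$$

**Proposition 1** Pooled elimination uses total size at most $B+D$. If $y^\top\theta>0$, it satisfies
$$I^\pi\ge\frac{(y^\top\theta)^2}S,\qquad\mathbb P^\pi(\mu_X\le0)\le\Phi\left(-\frac{y^\top\theta}{\sqrt S}\right).$$

*Proof:* Step 1 costs $\sum_x(e_x-p_x)$. Over the levels of step 2, the integral of $F(p)/p$ is $\sum_xy_xL_x$, and the ceiling adds at most $D$. This proves the budget bound.

Give each alternative a stake $Y_x$, initially $y_x$. We follow the quantity $\sum_xY_x\hat\theta_x$, where $\hat\theta$ is the current posterior mean.

At a breakpoint $p$, the stakes in the pool, including those of newcomers, lie in $[0,p]$ and sum to $F(p)$. The pool therefore has at least $K=\lceil F(p)/p\rceil$ members. Reassign a stake of $p$ to each of the best $K-1$ members and the remainder to the $K$th. This assignment maximizes $\sum_xY_x\hat\theta_x$ under the stated constraints, so the sum does not decrease. Eliminated members hold no stake.

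Each measurement changes the sum by $\omega_iz^i$, where $z^i$ is its innovation and $\omega_i$ is predictable. Step 1 contributes $\sum_xy_x^2d_x$ to $\sum_i\omega_i^2$. The stretch from a breakpoint $p$ to the next breakpoint (or to the final level) $p'$ contributes
$$\sum_{x\text{ in pool}}Y_x^2\left(\frac1p-\frac1{p'}\right)\le F(p)\left(1-\frac p{p'}\right)\le F(p)\log\frac{p'}p .$$
These contributions are nonrandom, because the data affect only who holds each stake. Hence $\sum_i\omega_i^2$ is a constant no larger than $\sum_x(y_x^2d_x+y_xL_x)$.

A finalist has posterior standard deviation $\hat\sigma_x=\gamma_x/\sqrt P$, and every alternative that entered the pool has $\gamma_x=1$. The final stakes therefore satisfy $\sum_xY_x\hat\sigma_x=\Gamma$, where $\Gamma=\sum_x\gamma_xy_x/\sqrt P$. Step 3 ensures that $\Gamma\hat\theta_X/\hat\sigma_X\ge\sum_xY_x\hat\theta_x$. Since $\mu_X=\hat\theta_X+\hat\sigma_X\zeta_X$, every scenario satisfies
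$$\frac{\Gamma\mu_X}{\hat\sigma_X}\ge y^\top\theta+\sum_i\omega_iz^i+\Gamma\zeta_X .$$
The squared coefficients on the right have a nonrandom sum of at most $S$. The margin bound follows from the Cauchy–Schwarz inequality and (2). The probability bound follows because $\sum_i\omega_iz^i+\Gamma\zeta_X$ is centered normal with variance at most $S$. □

We now bound the margin of every policy. Define
$$g_x=y_xd_x+L_x+2\gamma_x,\qquad a_x=y_x^2d_x-(e_x-p_x),\qquad D'=\max_{x:\,y_x>P}(P-p_x)^+,$$
with $D'=0$ if no stake exceeds $P$. The middle phase of the adversary below is a normal counterpart of the slow degradation used by Gong and Sellke (2023). Putting a price on the budget and on the final selection is in the spirit of Guha and Munagala (2008).

**Proposition 2** Suppose that $\ell>0$ and $\theta_x\le\ell g_x$ for all $x$. Then
$$I_N\le\ell^2\Big(N+4P+\sum_xa_x+D'\Big).$$

*Proof:* For $p\ge p_x$, let
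$$u_x(p)=\begin{cases}y_x/p,&p<e_x,\\1,&e_x\le p<P,\\\sqrt{P/p},&p\ge\max(P,p_x),\end{cases}\qquad f_x(p)=\int_p^\infty\frac{u_x(q)}q\,dq .$$
Then $f_x(p_x)=g_x$. When a measurement takes $x$ from precision $p$ to $p'$, the adversary lowers its posterior mean by $\ell(f_x(p)-f_x(p'))$. The posterior mean at precision $p$ is thus always at most $\ell f_x(p)$. By the Cauchy–Schwarz inequality, the required innovation satisfies
$$z^2=\ell^2\,\frac{\big(\int_p^{p'}u_x(q)q^{-1}dq\big)^2}{\int_p^{p'}q^{-2}dq}\le\ell^2\int_p^{p'}u_x(q)^2dq .$$

Let $q_x$ be the final precision of $x$. The adversary obtains $\mu_X\le0$ by setting $\zeta_X=-\ell\sqrt{q_X}f_X(q_X)$ and all other coordinates of $\zeta$ to zero. Put $C_x(p)=\int_{p_x}^p(u_x(q)^2-1)\,dq$ and $J_x(p)=C_x(p)+pf_x(p)^2$. Since $\sum_x(q_x-p_x)\le N$,
$$\mathcal E\le\ell^2\Big(N+\sum_{x\ne X}C_x(q_x)+J_X(q_X)\Big).$$

We have $u_x\ge1$ before $e_x$ and $u_x\le1$ afterward, so $C_x\le C_x(e_x)=a_x$. It remains to show that $J_x\le a_x+4P+D'$.

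At $p=\max(P,p_x)$ we have $J_x=a_x+4P$. Almost everywhere,
$$J_x'=(f_x-u_x)^2-1 .$$
To the right of that point, $f_x-u_x=\sqrt{P/p}\le1$, so $J_x$ is nonincreasing. To its left, if $y_x\le P$, then $f_x-u_x=1+\log(P/\max(p,e_x))\ge1$, so $J_x$ is nondecreasing. If instead $y_x>P$, the bound $J_x'\ge-1$ limits the excess over $a_x+4P$ to $(P-p_x)^+\le D'$. □

The two propositions nearly meet for a suitable choice of parameters. Define the increasing function
$$\psi(I)=I\left(1-\frac1{\max\{4,\ 2+\log(I/I_0)\}}\right).$$
Note that $\psi(I)\ge\frac34I$, and that $\psi(I)/I\to1$ as $I/I_0\to\infty$.

**Theorem 3** Suppose that the priors are independent, measurements are divisible, and $v<\max_x\theta_x$. For every $N>0$, there are parameters $(y,P)$ for which pooled elimination stays within the budget $N$ and satisfies
$$I^\pi\ge\psi(I_N),\qquad\mathbb P^\pi(\mu_X\le v)\le\Phi\left(-\sqrt{\psi(I_N)}\right).$$

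*Proof:* Call $(y,P)$ *balanced* if $\sum_x\gamma_xy_x=2P$ and there is an $\ell>0$ such that $\theta_x\le\ell g_x$ for all $x$, with equality when $y_x>0$.

We first find a balanced pair with $B+D=N$. The quantity $g_x=g_x(y_x,P)$ is positive, jointly continuous and nondecreasing in $y_x$. Indeed, it is constant in $y_x$ when $p_x\ge P$. Otherwise its slope is $0$ below $p_x$, is $1/p_x-1/y_x$ between $p_x$ and $P$, and is $1/p_x-1/P$ above $P$. For fixed $P\ge p_{\min}$, the problem
$$\max_{w\in\Delta}\ \sum_x\int_0^{w_x}\frac{\theta_x^+}{g_x(2Pt/\gamma_x,P)}\,dt \tag{7}$$
is therefore concave. Its optimality conditions say that $y_x=2Pw_x/\gamma_x$ is balanced, with $\ell=\max_x\theta_x^+/g_x>0$.

By Berge's maximum theorem, the solution set of (7) is upper hemicontinuous in $P$, and it is compact and convex. The corresponding values of $B+D$ thus form a compact interval that is upper hemicontinuous in $P$. This interval is $\{0\}$ at $P=p_{\min}$, and its elements are at least $P-p_{\min}$. The sets of $P$ for which it meets $(-\infty,N]$ and $[N,\infty)$ are closed, nonempty, and cover $[p_{\min},\infty)$. They must intersect, which gives the required pair.

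Every balanced pair satisfies
$$S=\sum_xy_xg_x=4P+B+\sum_xa_x,\qquad S\ge4P,\qquad y^\top\theta=\ell S .$$
Put $T=S+D+D'$. The guarantee in Proposition 1 and the bound in Proposition 2 become
$$\frac{(y^\top\theta)^2}S=\ell^2S,\qquad I_N\le\ell^2(T+N-B-D). \tag{8}$$
It now suffices to prove, for every balanced pair, that
$$\ell^2S\ge\psi(\ell^2T). \tag{9}$$
Equivalently, we need $T\ge4(D+D')$ and $T\ge(2+\log(\ell^2T/I_0))(D+D')$.

For the first inequality, note that $D\le P$. If $D'=0$, it follows from $S\ge4P$. Otherwise $D'=P-p_x$ for some $x$ with $y_x>P>p_x$, and
$$S\ge4P+P^2\left(\frac1{p_x}-\frac1P\right)=3P+\frac{P^2}{p_x}\ge6P-3p_x\ge3(D+D').$$

For the second inequality, let $e^*=\max\{\min(e_x,P):y_x>0\}$. If $p_x\ge P$, then $p_xg_x^2=4P$. If $p_x<P$, then $g_x\ge e_x/p_x+1$, so $p_xg_x^2\ge4e_x$. Since $\theta_x=\ell g_x$ on the support of $y$, we obtain $I_0\ge4\ell^2e^*$. Using $\log t\le t-1$,
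$$2+\log\frac{\ell^2T}{I_0}\le1+\frac T{4P}+\log\frac P{e^*}. \tag{10}$$
If $e^*=P$, the right side of (10) is at most $T/(2P)$, and $D+D'\le2P$. If $e^*<P$, then $D'=0$, and on the support of $y$ we have $\gamma_x=1$ and $L_x\ge\log(P/e^*)$. Hence $T\ge4P+2P\log(P/e^*)$. The right side of (10) is then at most $T/P$, and $D+D'\le P$. This proves (9) in both cases. □

Finding the parameters takes a one-dimensional search over $P$, with the separable concave problem (7) solved at each step. We can also return to whole replications, with little loss if the budget is large or the output is noisy.

**Corollary 1** Suppose that the priors are independent, $v<\max_x\theta_x$, and $N\ge4$ is an integer. Let
$$\kappa=\max\left\{1-\frac MN,\ \frac{p_{\min}}{1+p_{\min}}\right\}.$$
Using at most $N$ whole replications, a deterministic policy attains margin at least $\psi(\kappa I_N)$, and a randomized policy attains failure probability at most $\Phi(-\sqrt{\psi(\kappa I_N)})$.

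*Proof:* Regard the $j$th replication of $x$ as a constant signal on $[j-1,j]$. Answer each divisible measurement with the average of this signal over the next unused interval of the requested length. This wastes less than one replication per measured alternative. By Jensen's inequality, the simulated scenario has no more energy than the actual one, so the margin is preserved. In the stochastic model, add independent Brownian bridges to the integrated signal on each unit interval. The result is a Brownian motion with drift $\mu_x$, which reproduces the divisible model exactly.

If $N>M$, choose a balanced pair with $B+D=N-M$. Since $a_x\ge0$, we have $T\ge N-M$, and (8) gives $(1-M/N)I_N\le\ell^2T$.

For the other value of $\kappa$, the existence argument of Theorem 3 gives a balanced pair with $P\ge p_{\min}$ and $B+D+4P/p_{\min}=N$. The stakes with $0<y_x<p_x<P$ can be varied within $[0,p_x]$ without changing $g_x$, and both $B$ and $\sum_x\gamma_xy_x$ are affine in them. Keeping these two quantities fixed, move to an extreme point. There, at most two of these stakes lie strictly between their bounds.

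An alternative is measured only if $y_x>0$ and $p_x<P$. At most $2+2P/p_{\min}\le4P/p_{\min}$ alternatives are therefore measured, and the budget is respected. As $T\ge4P$, (8) gives $I_N\le\ell^2T(1+1/p_{\min})$.

In either case, (9) and the monotonicity of $\psi$ complete the proof. □

In the correctly specified experiments of Ryzhov et al. (2012), $p_{\min}>22$ and so $\kappa>0.95$.

By Theorem 2, no policy with $N$ replications has failure probability below $\Phi(-\sqrt{I_N}-\sqrt{2M\log2})$. Consider any sequence of instances with $\kappa\to1$ and $I_N/M\to\infty$. Along it, pooled elimination attains at least $3/4-o(1)$ of the optimal adaptive error exponent. If also $I_N/I_0\to\infty$, it attains $1-o(1)$ of that exponent.

## 4 THE COST OF A FINITE BUDGET

We return to the model of Section 2, with correlated priors and whole replications. The difference $s(w)^2-w^\top\Sigma w$ is the variance added by having to select one alternative instead of holding the portfolio $w$. Define
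$$H=-\sum_xw_x\log w_x,\qquad m=\max\left\{\tfrac12,\max_xw_x\right\},\qquad h=H+\log m+2(1-m).$$
Then $h\ge0$. When no weight exceeds $1/2$, we have $h=H+1-\log2$.

**Theorem 4** Suppose that $\tau_x=\tau$ for all $x$ and that $N>M$. Let $\lambda$ be the smallest eigenvalue of $\Sigma$. For every $w\in\Delta$,
$$\frac{\tau^2h^2}{N+M\tau^2/\lambda}\ \le\ s(w)^2-w^\top\Sigma w\ \le\ \frac{\tau^2h(h+3m-1)}{N-M}.$$
For uniform $w$, the numerator on the right can be replaced by $\tau^2(h+1/192)^2$.

*Proof:* Rescale so that $\tau=1$. Theorem 1 and convex duality give
$$rs(w)=\sup_\theta\{w^\top\theta-V(\theta,r)\},\qquad r\ge0. \tag{11}$$

We first show that $s(w)^2-w^\top\Sigma w$ is nondecreasing in $\Sigma$ for the semidefinite order. Let $\Sigma=\Sigma'+AA^\top$ with $\Sigma'$ positive definite. For all vectors $\delta$ and $u$,
$$\delta^\top\Sigma^{-1}\delta\le\|u\|^2+(\delta-Au)^\top\Sigma'^{-1}(\delta-Au).$$
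Hence $V_\Sigma(\theta,1)\le V_{\Sigma'}(\theta+Au,r)$ whenever $\|u\|^2+r^2=1$. By (11), $s_\Sigma(w)\ge rs_{\Sigma'}(w)-w^\top Au$. Maximizing over $(u,r)$ gives $s_\Sigma(w)^2\ge s_{\Sigma'}(w)^2+\|A^\top w\|^2$, as claimed.

It therefore suffices to consider independent priors with a common precision $p$. We may take $p$ arbitrarily small for the upper bound, and $p=1/\lambda$ for the lower bound. In both cases we use $y=\beta w$ and $P=m\beta$ for some $\beta>0$, so that $D'=0$.

For the upper bound, let $\beta=(N-M)/(h+3m-1)$ and take $p$ below every positive $y_x$. Then $e_x=y_x$ on the support of $w$, and
$$B+D\le\beta(1+H+\log m+m)=N-M,$$
$$\frac S{\beta^2}=\frac{\|w\|^2}p+\frac{H+\log m+1/m-1}\beta\le\frac{\|w\|^2}p+\frac h\beta .$$
Apply Proposition 1 with target $v=w^\top\theta-\sqrt S/\beta$, and round as in Corollary 1. The margin is at least $1$, so $V(\theta,1)\ge v$ by (6). This holds for every $\theta$, and (11) gives $s(w)^2\le S/\beta^2$.

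For the lower bound, we may assume that $h>0$. Take $\theta=g$, $v=0$ and $\ell=1$. By (6) and Proposition 2,
$$2y^\top g-\beta^2s(w)^2\le\frac{(w^\top g)^2}{s(w)^2}\le I_N\le N+4P+\sum_xa_x. \tag{12}$$
For every $x$,
$$2y_xg_x-a_x\ge\frac{y_x^2}p-p+4y_x+2y_x\log\frac P{y_x}.$$
This is an equality when $y_x\ge p$, and is immediate when $y_x=0$. When $0<y_x<p$, we have $a_x=0$ and $g_x\ge2+\log(P/p)$, and it follows from $2\log t\ge t-1/t$ for $0<t\le1$. Summing over $x$ and using (12),
$$\beta^2\left(s(w)^2-\frac{\|w\|^2}p\right)\ge2\beta h-(N+Mp).$$
The choice $\beta=(N+Mp)/h$ proves the lower bound.

Finally, let $w$ be uniform. Put $t_j=(j(j-1))^{-1/2}$ and $h'=1+\sum_{j=3}^Mt_j$, and let $\beta=(N-M)/h'$. With $j$ survivors, keep stakes of $1/j$, and drop the worst survivor when the common precision reaches $P_j$. Here $P_j=\beta t_j$ for $j\ge3$, and $P_2=\beta/2$. The total size is at most $2P_2+\sum_{j\ge3}P_j=N-M$.

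Dropping the worst survivor cannot lower the average posterior mean. The proof of Proposition 1 thus applies, with squared coefficients summing to
$$\frac1{Mp}+\sum_{j=2}^M\frac1{j(j-1)P_j}=\frac1{Mp}+\frac{h'^2}{N-M}.$$
As above, this bounds $s(w)^2$. Now $h=1+\sum_{j=3}^M\log\frac j{j-1}$, and $\log\frac j{j-1}=2\operatorname{arsinh}(t_j/2)\ge t_j-t_j^3/24$. Since $t_j^3\le\frac12((j-1)^{-2}-j^{-2})$, we obtain $h'\le h+1/192$. □

## 5 AN EXAMPLE

Consider identical independent alternatives in the units of Section 3, with $\theta_x=\theta>0$ and $p_x=p$. Define $\nu>0$ by $N/p=(2\nu+1)e^\nu-1$, and suppose that $M\ge2e^\nu$. The pair $P=pe^\nu$, $y_x=2P/M$ is balanced with $\ell=\theta/(2+\nu)$, and it satisfies $B+D=N$. By (8),
$$\frac{2e^\nu}{2+\nu}\le\frac{I^\pi}{I_0}\le\frac{I_N}{I_0}\le\frac{(2\nu+5)e^\nu-1}{(2+\nu)^2}. \tag{13}$$
As $N/p\to\infty$, this gives $I_N\sim\theta^2N/\log^2(N/p)$. The normal analog of the rate of Gong and Sellke (2023) thus appears as a special case.

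For comparison, take any static allocation, with final precisions $pq_x$, and any selection rule. Fix $\varphi\ge0$ and let $\delta_x=(\sqrt{q_x}-\cosh\varphi)^+$. If $\delta_x>0$, lowering the standardized posterior mean of $x$ to $\sqrt{I_0}\cosh\varphi$ takes energy $I_0\delta_x^2/(q_x-1)$. In that case
$$q_x-1=\delta_x^2+2\delta_x\cosh\varphi+\sinh^2\varphi\ge2\delta_xe^\varphi,$$
so these energies sum to at most $I_0e^{-2\varphi}N/(4p)$. A further $I_0\cosh^2\varphi$ spoils whichever alternative is selected. Minimizing over $\varphi$ shows that every static policy has
$$\frac{I^\pi}{I_0}\le\frac{1+\sqrt{1+N/p}}2. \tag{14}$$

Table 1 evaluates these bounds. Adaptivity has little room to help when the budget is small. When it is large, static policies attain a vanishing fraction of the optimal margin.

Table 1: Margins as multiples of $I_0$, computed from (13) and (14).

| $\nu$ | $N/p$ | Pooled elimination, at least | Any policy, at most | Any static policy, at most |
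|---|---|---|---|---|
| 1 | 7.2 | 1.81 | 2.01 | 1.93 |
| 3 | 139.6 | 8.03 | 8.80 | 6.43 |
| 6 | 5,244 | 100.8 | 107.2 | 36.8 |
| 10 | 462,555 | 3,671 | 3,825 | 341 |

## 6 CONCLUSION

A decision-maker can be robust to both measurement and implementation and still gain from simulation. In the normal model with a joint ellipsoid, the gain is that of diversification, and the robust problem determines the optimal failure probability up to a fixed shift in the quantile. For independent priors, pooled elimination is nearly optimal at every budget, up to the rounding loss in Corollary 1.

Our criterion is the value of the implemented alternative, and we make no claim about the probability of selecting the best one. The failure guarantees hold at all confidence levels above one half, but we have shown them to be nearly optimal only when the radius is large compared with $c$. It remains open whether (4) can be approximated to arbitrary accuracy in polynomial time, and whether a simple policy has a guarantee like Theorem 3 under correlated priors.
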